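# Neighbourhood-Private Diffusion Auctions: The Multi-item Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyers join a diffusion auction by invitation, so its outcome is evidence about who knows whom. Existing differentially private diffusion mechanisms (DPDMs) protect bids only. We show how to protect social ties as well, and determine up to logarithmic factors how well connected a buyer must be to be served. When ties are mutual, we give a polynomial-time transformation of *any* truthful auction into a truthful diffusion auction in which every tie is $(\eta,\delta)$-differentially private. Of the $n$ buyers, it admits everyone whose connectivity to the seller reaches a threshold $O(\log^2(n/\delta)/\eta)$, whatever the items and valuations. When ties are directed, no such transformation exists. For $m$ items and unit-demand buyers, the threshold is then $\widetilde\Theta(\sqrt m/\eta)$.

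## 1 Introduction

A *diffusion auction* sells goods through a social network. The seller tells her neighbours about the sale, and each participant submits a bid and a list of people to invite. Both parts of this report are sensitive. Jia et al. (2023a) introduced *differential privacy* (DP) for the bids in single-item diffusion auctions. They left open how to sell several items and how to protect the neighbourhoods.

Neighbourhood privacy is a different kind of problem from bid privacy. A bid can be hidden by giving every buyer some chance to win. An uninvited buyer, however, cannot win at all, so every winner certifies a chain of invitations. One tie may bring in most of the market, together with reports that the seller would otherwise never see. Weakly connected buyers must therefore be left out, which leads to the following question:

> *How well connected must buyers be for a truthful diffusion auction to serve them without revealing anyone's ties?*

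There are two obstacles. One tie can affect the connectivity of all $n$ buyers, so composing $n$ private connectivity tests requires noise of order $\sqrt n$. Moreover, once connectivity decides admission, a buyer can hide ties to exclude her rivals.

**Contribution.** The answer depends on whether ties are mutual. We call a buyer *$K$-robust* if she has connectivity $K$ in the sense of Definition 3.2. Having $K+1$ internally disjoint paths from the seller suffices. We design two mechanisms.

- The **admission DPDM** is for mutual ties. It tests buyers in increasing order of random thresholds, measuring connectivity to *all buyers admitted so far*. One tie then matters to only logarithmically many admissions. Any truthful auction can be run on the admitted set.
- The **thinned DPDM** is for directed ties. It samples an allocation that favours well-connected buyers. It then cancels a few sales, so that each buyer's prospects are exactly independent of her invitations.

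Our results are as follows.

1. With mutual ties, every truthful auction has a truthful, neighbourhood-private version that admits all $K$-robust buyers, for polylogarithmic $K$. This gives their full optimal welfare for arbitrary combinatorial valuations. Bid privacy is inherited from the underlying auction. See Section 4.
2. With directed ties and unit demand, $K=\widetilde O(\sqrt m/\eta)$ suffices to protect bids and entire contact lists. See Section 5.
3. Both thresholds are optimal up to logarithmic factors, even without incentive constraints. See Section 6.

For constant $\eta$, $\delta=n^{-2}$ and $m\le n^{0.99}$, the bounds on $K$ are:

| Ties | Sufficient | Necessary |
|---|---|---|
| Mutual | $O(\log^2 n)$ | $\Omega(\log n)$ |
| Directed | $O(\sqrt m\log^{3/2}n)$ | $\Omega(\sqrt m\log n)$ |

## 2 Related work

**Differentially private mechanism.** DP is due to Dwork et al. (2006). McSherry and Talwar (2007) applied it to auctions through the exponential mechanism, and Huang and Kannan (2012) gave payments that make this mechanism exactly truthful. Section 5 uses their payment rule. These works fix the set of bidders in advance.

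**Diffusion auction.** The model is due to Li et al. (2017). The DPDMs of Jia et al. (2023a,b) protect valuations only. The closest transformations to ours are the meta-mechanisms of Fang et al. (2024). These apply to directed networks, have no privacy guarantee, and compare welfare with an auction among the seller's neighbours. Zhang et al. (2026) obtain approximate efficiency for one or several identical items, also without privacy. We know of no earlier diffusion auction with DP for ties.

**Private cuts.** Releasing a minimum $s$–$t$ cut requires error $\Omega(n)$ (Dalirrooyfard et al., 2023), and Aamand et al. (2025) nearly match this for all pairs. Closer to our admission step, Aamand et al. (2026) estimate cut values by merging components at a sequence of thresholds. Estimates of edge connectivity alone would not give us truthfulness, since a buyer controls all her ties at once. We need an admitted set that is *exactly* unaffected by the part of the network hidden behind any one buyer.

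**Techniques.** Our uncrossing argument is the one behind isolating cuts (Li and Panigrahi, 2020; Abboud et al., 2021), with vertex capacities as in Chekuri and Quanrud (2021). We combine it with backwards analysis (Seidel, 1993) and a derivative formula in the style of Russo (1981). Checking reports against each other is classical in implementation theory (Maskin, 1999). Section 5 uses a distance-to-instability statistic (Dwork and Lei, 2009) and the matching recursion of Heilmann and Lieb (1972). Section 6 adapts fingerprinting (Tardos, 2008; Bun et al., 2014; Steinke and Ullman, 2017).

## 3 Problem formulation

### 3.1 Preliminaries

A seller $s$ has $m$ items. The set of potential buyers is $N=\{1,\dots,n\}$, where $n\ge2$. The set $N$ and the seller's neighbours $r_s\subseteq N$ are public. Buyer $i$ has a private *profile* $\theta_i=(v_i,r_i)$. Here $v_i$ is a non-negative valuation on bundles with $v_i(\emptyset)=0$, and $r_i\subseteq N\setminus\{i\}$ is her *list* of neighbours. Her utility is value minus payment, and she is risk-neutral.

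We consider two classes of networks, and the seller knows which class applies.

- In a *mutual* network, $j\in r_i$ if and only if $i\in r_j$. A *tie* is an unordered pair of neighbouring buyers.
- In a *directed* network the lists are arbitrary. A *tie* is a pair $(i,j)$ with $j\in r_i$.

Buyer $i$ reports $(v_i',r_i')$ with $r_i'\subseteq r_i$. She is *informed* if she is reachable from $s$ through the reported lists. As usual, a mechanism may read the reports of informed buyers only, and may allocate to or charge only them.

A mechanism is *incentive compatible* (IC) if reporting $\theta_i$ maximises $i$'s expected utility, for every network in the class and all feasible reports of the others. It is *individually rational* (IR) if this utility is non-negative. It is *subsidy-free* if every buyer's expected payment is non-negative. The *social welfare* is the total value of the allocation.

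### 3.2 Neighbourhood-private diffusion auction

Random variables $Y,Y'$ are *$(\eta,\delta)$-close* if $\Pr[Y\in\mathcal E]\le e^\eta\Pr[Y'\in\mathcal E]+\delta$ for every event $\mathcal E$, and likewise with $Y,Y'$ exchanged. Our parameters satisfy $\eta,\delta\in(0,1]$. An outcome consists of the allocation and the payments.

**Definition 3.1.** A mechanism is *$(\eta,\delta)$-tie-private* if its outcomes under truthful reports are $(\eta,\delta)$-close whenever two global profiles differ in one tie. *Valuation privacy* is defined in the same way for a change of one valuation. In directed networks, *list privacy* refers to an arbitrary change of one list.

**Definition 3.2.** In a mutual network, buyer $j$ is *$K$-robust* if she stays connected to $s$ after deleting any one other buyer and at most $K-1$ ties. In a directed network, let $\kappa_j$ be the least number of other buyers whose lists must be emptied to leave $j$ uninformed, with $\kappa_j=\infty$ on $r_s$. There $j$ is *$K$-robust* if $\kappa_j\ge K$. In both cases, $\mathrm{OPT}_K$ is the largest welfare of an allocation to $K$-robust buyers.

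We seek private, IC and IR mechanisms that compete with $\mathrm{OPT}_K$ for small $K$. The network may contain any number of other buyers, and their ties must be protected too.

## 4 Admission DPDM

Networks in this section are mutual. We first see why the obvious approaches fail.

**Example 4.1.** On the path $s,a,b$, the layered DPDM of Jia et al. (2023a) sells to $b$ with constant probability. Each such sale proves that $a$ knows $b$. One might instead test every buyer's connectivity to $s$ with independent noise. But if a large clique is attached to the seller's neighbours by $k$ ties, all its members test the same number $k$. Near the threshold, the fraction admitted reveals $k$.

The admission DPDM, written ADM, takes a classical auction $\mathcal A$ that can be run on any set of bidders. It has parameters $\alpha>0$ and $B\in\mathbb N$, fixed in Lemma 4.8.

In a graph on $N$, a *cut* is a labelling $x:N\to\{0,\tfrac12,1\}$. An edge *crosses* $x$ if its ends have labels $0$ and $1$. Define
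$$\mathrm{cost}(x)=B\,|x^{-1}(\tfrac12)|+(\text{total weight of crossing edges}).$$
Edges have weight $1$ unless stated otherwise. For $j\notin A$, a *$(j,A)$-cut* has $x(j)=1$ and $x\le\frac12$ on $A$. Let $f(j,A)$ be the minimum cost of such a cut. It is computed by one maximum flow with vertex capacities $B$.

**(1) Confirmation of ties.** Join two informed buyers if each reports the other. A buyer is *caught* if an informed buyer reports her and she does not report that buyer.

**(2) Admission of buyers.** For $j\notin r_s$, draw independent thresholds $\tau_j\in(B,2B)$ with density $\varphi(y)\propto e^{-\alpha|y-3B/2|}$ and distribution function $F$. Compute the set $S$ by Algorithm 1.

**(3) Allocation and payment.** Run $\mathcal A$ on the bids of $S$. Then cancel the allocation and payment of each caught buyer, leaving the others unchanged.

> **Algorithm 1: Admit**
> 1. Set $A=r_s$.
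> 2. For each $j\notin r_s$, in increasing order of $\tau_j$: if $f(j,A)\ge\tau_j$, add $j$ to $A$.
> 3. Return $S=A$.

**Example 4.2.** Attach a clique of at least $2B+2$ buyers to $r_s$ by $k$ disjoint ties, where $B<k<2B$. If the smallest threshold in the clique exceeds $k$, no member is admitted. Otherwise the first member is admitted. This raises $f$ to at least $2B$ for the other members, so all of them are admitted. Only one noisy comparison depends on $k$.

We begin with incentives. The *core* of a graph is the set of buyers who remain connected to $s$ after deleting any one other buyer. It contains $r_s$.

**Lemma 4.3.** *The set $S$ contains every $2B$-robust buyer and lies in the core. It is determined by the thresholds and the subgraph induced by the core. A simple path from $s$ to a core buyer visits only core buyers.*

*Proof.* A $(j,A)$-cut of cost below $2B$ has at most one label $\frac12$ and fewer than $2B$ crossing edges. As $r_s\subseteq A$, deleting these separates $j$ from $s$. Hence a $2B$-robust buyer always has $f(j,A)\ge2B>\tau_j$.

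Let $j$ be outside the core but connected to $s$. Choose a buyer $z$ separating $j$ from $s$ such that the component $X$ of $j$ after deleting $z$ is largest. The set $X$ contains no core buyer. Also, $z$ is in the core, since a buyer separating $z$ from $s$ would cut off $X\cup\{z\}$. Thus every component of the non-core buyers has at most one core neighbour. This proves the claim about paths.

Label such a component $1$, its core neighbour (if any) $\frac12$, and all other buyers $0$. This cut costs at most $B$. By induction, no non-core buyer is ever admitted.

Finally, restricting a cut to the core does not increase its cost. Conversely, a cut of the core extends at no cost: label an outside component $1$ if it has a neighbour labelled $1$, and $0$ otherwise. So the tests of core buyers can be computed within the core. ∎

**Lemma 4.4.** *If $\mathcal A$ is IC and IR, then so is ADM.*

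*Proof.* Ties are mutual and reported lists are subsets of true lists, so a truthful buyer is never caught. This gives IR.

Fix the thresholds and the reports of everyone except $i$. Let $\Gamma$ consist of all mutually reported pairs when $i$ is truthful. Including pairs of uninformed buyers does not affect the core. A misreport by $i$ can only delete edges of $\Gamma$ at $i$.

Suppose she deletes an edge to a core buyer $j$. Then $j$ is still informed, through a path avoiding $i$, and $j$ reports $i$. Hence $i$ is caught and has utility $0$.

Otherwise every edge within the core survives. By the claim about paths in Lemma 4.3, the core is unchanged, and therefore so is $S$. Buyer $i$ then either gets utility $0$ or faces $\mathcal A$ on the same set of bidders. In neither case does she gain. ∎

We turn to privacy. The next three lemmas allow non-negative edge weights. For $h\in N$, define
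$$I_h(A)=\{j\notin A:\ f(j,A)<2B\text{ and every minimum }(j,A)\text{-cut has }x(h)=1\}.$$

**Lemma 4.5.**

*(a) The value $f(j,A)$ is non-decreasing in $A$. If $f(j,A\cup\{i\})>f(j,A)$, then $f(i,A)\le f(j,A)$.*

*(b) Minimum $(j,A)$-cuts are closed under pointwise minimum. If $A\subseteq A'$, then $I_h(A')\subseteq I_h(A)$.*

*(c) If $R\cap A=\emptyset$, at most three buyers $j\in R$ satisfy $j\in I_h(A\cup R\setminus\{j\})$.*

The proof is in **Appendix A**. Let $A_y$ be the admitted set after all thresholds below $y$ have been processed. Call a set $T\supseteq r_s$ *closed* if $f(j,T)<\tau_j$ for all $j\notin T$.

**Lemma 4.6.** *If $j\notin A_y$ and $f(j,A_y)<y$, then $j$ is never admitted and $f(j,\cdot)$ stays constant for the rest of the run. Moreover, $S$ is the smallest closed set.*

*Proof.* The next admitted buyer $i$ has $f(i,A)\ge\tau_i\ge y>f(j,A)$. So $i\ne j$, and Lemma 4.5(a) shows that $f(j,\cdot)$ does not change. The first claim follows by induction. Applying it with $y=\tau_j$ to each rejected buyer shows that $S$ is closed. By monotonicity of $f$ and induction along the run, every closed set contains $S$. ∎

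Fix a pair $e=\{h_1,h_2\}$ and write $I(A)=I_{h_1}(A)\cup I_{h_2}(A)$. We measure the effect of $e$ on admissions and on rejections by
$$D=\big|\{j\in S\setminus r_s:\ j\in I(A_{\tau_j})\}\big|,\qquad H=\sum_{j\in I(S)}F(f(j,S)).$$
The key fact is that both are logarithmic in every graph.

**Lemma 4.7.** *There is an absolute constant $C\ge1$ such that $\Pr[D+2H>C(\ln n+\lambda)]\le e^{-\lambda}$ for all $\lambda\ge1$.*

*Proof.* For $B\le y<2B$, put
$$J_y=\{j\in I(A_y): f(j,A_y)\ge y\}.$$
This set is determined by the run before $y$. By Lemmas 4.5(b) and 4.6, it shrinks as $y$ grows, and none of its members has yet been processed. Call $j$ a *hit* if $j\in J_{\tau_j}$. Then $D$ is the number of hits. The unprocessed thresholds are conditionally independent and identically distributed, so each hit is uniform in the current set $J_y$.

*Bound on $D$.* Divide the hits into blocks of seven. Suppose a block starts with admitted set $A$ and with $|J_y|=M\geq 1$. Say it *fails* if all seven hits occur, each while $|J_y|\ge0.99M$. By successive conditioning, it fails with any prescribed sequence $(j_1,\dots,j_7)$ with probability at most $(0.99M)^{-7}$.

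A possible sequence has distinct entries. By Lemma 4.5(b), it satisfies $j_7\in I(A\cup\{j_1,\dots,j_6\})$. By Lemma 4.5(c), at most six members of any seven-element set can come last. There are thus at most $\frac67M^7$ possible sequences, and the block fails with conditional probability at most $\frac67(0.99)^{-7}<0.92$.

A block that does not fail either ends the sequence of hits or shrinks $|J_y|$ by a factor $0.99$. This can happen at most $100\ln n+1$ times. A Chernoff bound gives
$$\Pr[D>C_1(\ln n+\lambda)]\le e^{-\lambda}/2$$
for an absolute constant $C_1$.

*Bound on $H$.* On the time scale $\ell=-\ln(1-F(y))$, the thresholds are independent exponential clocks of rate one. The hits form a counting process with intensity $|J_y|$. Let $\Phi=\int|J_y|\,d\ell$. The exponential supermartingale of this process gives $\mathbf E[2^{-D}e^{\Phi/2}]\le1$. By Markov's inequality,
$$\Pr[\Phi>2D+2\lambda+2]\le e^{-\lambda}/2.$$

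Now take $j\in I(S)$ with $c=f(j,S)>B$. By Lemmas 4.5(b) and 4.6, $j\in J_y$ for all $y\in[B,c]$. She therefore contributes at least $-\ln(1-F(c))\ge F(c)$ to $\Phi$. Buyers with $c\le B$ contribute nothing to $H$. Hence $H\le\Phi$, and the lemma follows. ∎

**Lemma 4.8.** *Set $\lambda=\ln(12n/\delta)$, $\alpha=\eta/(C(\ln n+\lambda))$ and $B=\lceil2\lambda/\alpha\rceil$. Then ADM is $(\eta,\delta)$-tie-private, even if $S$ is published.*

*Proof.* Under truthful reports nobody is caught, so the outcome depends on the network only through $S$. By Lemma 4.3, we may run Algorithm 1 on the whole network, including its uninformed part.

Let two networks differ in the tie $e$. Give $e$ weight $t\in[0,1]$, fix a family $\mathcal E$ of sets, and let $g(t)=\Pr[S\in\mathcal E]$.

*The derivative of $g$.* For $0<t<1$, all cut costs lie in $\mathbb Z\cup(\mathbb Z+t)$, and their order does not depend on $t$. By Lemma 4.6, $S$ is determined by which cell $(k,k+t]$ or $(k+t,k+1]$ contains each threshold. The rule determining it does not depend on $t$, and it remains valid at $t=0$ and $t=1$. Thus $g$ is a polynomial in the cell probabilities. It is continuous on $[0,1]$, and on $(0,1)$ we may differentiate it one buyer at a time.

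Fix all thresholds except $\tau_j$. Let $S_j^-$ be the output when $j$ is skipped, and $S_j^+$ the output when $j$ is admitted at the start. Put $c_j=f(j,S_j^-)$. By Lemma 4.6, $S=S_j^+$ if $\tau_j\le c_j$, and $S=S_j^-$ otherwise. Let $\chi_j$ indicate that $c_j\in(B,2B)\setminus\mathbb Z$. Then
$$g'(t)=\sum_{j\notin r_s}\mathbf E\Big[\chi_j\,\varphi(c_j)\big(\mathbf 1_{\mathcal E}(S_j^+)-\mathbf 1_{\mathcal E}(S_j^-)\big)\Big].\tag{1}$$
If $\chi_j=1$, then $e$ crosses every minimum $(j,S_j^-)$-cut, including the pointwise smallest one. Hence $j\in I(S_j^-)$.

*Bounding the derivative.* Integrating the density shows that on $(B,2B)$,
$$\varphi=\alpha\min(F,1-F)+\zeta,\qquad\text{where }\zeta=\frac{\alpha}{2(e^{\alpha B/2}-1)}.$$
For the positive terms of (1), use $\varphi\le\alpha F+\zeta$. Since $A_{\tau_j}\subseteq S_j^-$, Lemma 4.5(b) gives
$$\sum_j\mathbf E[\chi_jF(c_j)\mathbf 1_{\mathcal E}(S_j^+)]=\mathbf E\Big[\mathbf 1_{\mathcal E}(S)\sum_{j\in S\setminus r_s}\chi_j\Big]\le\mathbf E[\mathbf 1_{\mathcal E}(S)D].$$
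For the negative terms, use $\varphi\le2\alpha F(1-F)+\zeta$ and
$$\sum_j\mathbf E[\chi_jF(c_j)(1-F(c_j))\mathbf 1_{\mathcal E}(S_j^-)]=\mathbf E\Big[\mathbf 1_{\mathcal E}(S)\sum_{j\notin S}\chi_jF(c_j)\Big]\le\mathbf E[\mathbf 1_{\mathcal E}(S)H].$$
We always have $D+2H\le2n$. So Lemma 4.7 yields
$$|g'(t)|\le\alpha\,\mathbf E[\mathbf 1_{\mathcal E}(S)(D+2H)]+n\zeta\le\eta g(t)+2n\alpha e^{-\lambda}+n\zeta\le\eta g(t)+\delta/3.$$
By Grönwall's inequality, $g(1)\le e^\eta(g(0)+\delta/3)\le e^\eta g(0)+\delta$. The same holds with $0$ and $1$ exchanged. ∎

The set $S$ does not depend on the bids. Together with Lemmas 4.3, 4.4 and 4.8, this gives our main theorem with $K=2B$.

**Theorem 4.9.** *There is $K=O(\log^2(n/\delta)/\eta)$ such that the following holds on mutual networks, for every IC and IR auction $\mathcal A$.*

1. *ADM is IC, IR and $(\eta,\delta)$-tie-private.*
2. *Under truthful reports, its outcome is that of $\mathcal A$ on a bid-independent set that always contains every $K$-robust buyer.*
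3. *If $\mathcal A$ is subsidy-free or valuation-private, then so is ADM, with the same parameters.*
4. *ADM uses at most $n$ maximum flow computations and one call to $\mathcal A$.*

Two choices of $\mathcal A$ are immediate. One is VCG. The other is the auction of Huang and Kannan (2012). For valuations in $[0,1]$ and a finite set $O$ of allocations, their auction is IC and IR, has an $\epsilon$-DP allocation, and loses at most $2\ln|O|/\epsilon$ in expected welfare. Here $|O|\le(n+1)^m$.

**Corollary 4.10.** *On mutual networks with arbitrary combinatorial valuations, there is an IC, IR, subsidy-free and $(\eta,\delta)$-tie-private mechanism whose welfare is always at least $\mathrm{OPT}_K$. For valuations in $[0,1]$, there is an IC, IR and $(\eta,\delta)$-tie-private mechanism with an $(\epsilon,0)$-valuation-private allocation and expected welfare at least $\mathrm{OPT}_K-2m\ln(n+1)/\epsilon$.*

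## 5 Thinned DPDM

In a directed network, reports cannot be checked against each other. We consider unit-demand buyers, where $j$ values item $a$ at $v_{ja}\in[0,1]$. An allocation is then a matching. Fix $\epsilon>0$ and $\gamma\in(0,\frac12)$, and now set
$$\alpha=\frac{\gamma\eta}{64\sqrt{m\ln(2/\delta)}},\qquad K=\Big\lceil\frac1\alpha\Big(\epsilon+\ln\frac{8nm}{\alpha\delta}\Big)\Big\rceil.\tag{2}$$
The thinned DPDM, written THN, has three steps.

**(1) Assignment of weights.** Compute each $\kappa_j$ from the reported lists. Give an informed buyer weight $w_j=e^{-\alpha\max(K-\kappa_j,0)}$, and an uninformed buyer weight $0$.

**(2) Sampling of a matching.** Draw a matching $o$, possibly partial or empty, with probability
$$\mu(o)=\frac1Z\prod_{(j,a)\in o}w_je^{\epsilon v'_{ja}},$$
where $Z$ is the normalising constant. Let $q_{ia}=\Pr[(i,a)\in o]$. Let $q^\circ_{ia}$ be the same probability recomputed with $i$'s list emptied.

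**(3) Allocation and payment.** Keep each pair $(i,a)\in o$ independently with probability $k_{ia}=(1-\gamma)q^\circ_{ia}/q_{ia}$.

As a function of $i$'s bid $z\in[0,1]^m$, we have $q^\circ_{ia}=b_ae^{\epsilon z_a}/(1+\sum_{a'}b_{a'}e^{\epsilon z_{a'}})$ for some coefficients $b_a>0$. Thus $q_i^\circ=\nabla U_i(z)$, where
$$U_i(z)=\frac1\epsilon\ln\frac{1+\sum_ab_ae^{\epsilon z_a}}{1+\sum_ab_a}.$$
A buyer who receives an item pays the charge
$$\frac{v_i'\cdot\nabla U_i(v_i')-U_i(v_i')}{\sum_aq^\circ_{ia}},$$
plus independent zero-mean Laplace noise of scale $m/\eta$. The others pay nothing.

For a sub-market $L$, consisting of some buyers and some items, write $Z(L)$ for its normalising constant and $\rho_L(a)=Z(L-a)/Z(L)$.

**Lemma 5.1.** *Suppose all weights are positive, and each is multiplied by a factor in $[e^{-\alpha},e^\alpha]$. Then in every sub-market, $\rho_L(a)$ changes by a factor in $[e^{-\alpha},e^\alpha]$. The probability that $a$ goes to a given buyer, or to nobody, changes by a factor in $[e^{-2\alpha},e^{2\alpha}]$.*

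The proof is in **Appendix B**. To apply it, we use an *ideal* market in which uninformed buyers have weight $e^{-\alpha K}$. Changing one list changes each $\kappa_j$ by at most one, and hence each ideal weight by a factor within $e^{\pm\alpha}$.

Put $\xi=nme^{\epsilon-\alpha K}\le\alpha\delta/8$. Splitting a matching into its informed and uninformed pairs shows that
$$Z(L)\le Z^{\mathrm{ideal}}(L)\le e^\xi Z(L).\tag{3}$$

**Lemma 5.2.** *Every $k_{ia}$ lies in $(1-\gamma)[e^{-4\alpha},e^{4\alpha}]\subseteq[1-2\gamma,\,1-\gamma/2]$. THN is IC, IR and subsidy-free, and its charges lie in $[0,1]$.*

*Proof.* Let $L$ be the market without the informed buyer $i$. Then $q_{ia}=y_a/(1+\sum_{a'}y_{a'})$, where $y_a=w_ie^{\epsilon v'_{ia}}\rho_L(a)$. Emptying $i$'s list leaves $\kappa_i$, and hence $w_i$, unchanged. By Lemma 5.1 and (3), it changes $\ln\rho_L(a)$ by at most $\alpha+2\xi\le2\alpha$. The first claim follows, using $\alpha\le\gamma/8$.

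The function $U_i$ depends on neither part of $i$'s report. After thinning, she receives $a$ with probability exactly $(1-\gamma)q^\circ_{ia}$. Her expected utility is therefore
$$(1-\gamma)\big(U_i(v_i')+(v_i-v_i')\cdot\nabla U_i(v_i')\big).$$
This is independent of her list. By convexity of $U_i$, it is maximised at $v_i'=v_i$, where it equals $(1-\gamma)U_i(v_i)\ge0$. Finally, convexity and $U_i(0)=0$ give $0\le U_i(z)\le z\cdot\nabla U_i(z)\le\sum_aq^\circ_{ia}$. So the charge lies in $[0,1]$. ∎

We use the advanced composition theorem (Dwork et al., 2010): an adaptive sequence of $k$ steps, each $\eta_0$-DP, is $\big(\eta_0\sqrt{2k\ln(1/\delta')}+k\eta_0(e^{\eta_0}-1),\,\delta'\big)$-DP.

**Lemma 5.3.** *THN is $(2\eta,\delta)$-list-private and $(2\epsilon+2\eta,\delta)$-valuation-private.*

*Proof.* Sample the ideal matching one item at a time. Conditional on the earlier items, what remains is a sub-market. By Lemma 5.1, each step is $2\alpha$-DP for lists. Then toss the thinning coins, using probability $1-\gamma$ for uninformed buyers.

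By Lemma 5.2, any two possible keeping probabilities have ratio at most $e^{8\alpha}$. They differ by at most $8\alpha$, and their complements are at least $\gamma/2$. So each coin is $(16\alpha/\gamma)$-DP under *any* change of the input.

Advanced composition with $k=2m$, $\eta_0=16\alpha/\gamma$ and $\delta'=\delta/2$ shows that the ideal allocation is $(\eta,\delta/2)$-list-private. By (3), the real allocation is within total variation distance $\xi$ of it. This adds at most $(1+e)\xi\le\delta/2$ to the second parameter. Given the allocation, the charges form a vector in $[0,1]^m$, so releasing them with Laplace noise costs a further $\eta$.

Changing one valuation multiplies each matching's weight by a factor within $e^{\pm\epsilon}$. Step (2) is thus $2\epsilon$-DP for valuations. The coins and payments are handled as above. ∎

**Theorem 5.4.** *On directed networks with unit-demand buyers, THN is IC, IR, subsidy-free, $(2\eta,\delta)$-list-private and $(2\epsilon+2\eta,\delta)$-valuation-private. With $K$ as in (2), its expected welfare is at least*
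$$(1-2\gamma)\Big(\mathrm{OPT}_K-\frac{m\ln(n+1)}\epsilon\Big).$$

*Proof.* Only the welfare bound remains. The $K$-robust buyers have weight $1$, so $\ln Z\ge\epsilon\,\mathrm{OPT}_K$. All weights are at most $1$, so $\ln Z\le\epsilon\,sw(o)-\ln\mu(o)$ on the support of $\mu$, where $sw(o)$ is the welfare of $o$. Take expectations and bound the entropy of $\mu$ by $m\ln(n+1)$. Each pair then survives thinning with probability at least $1-2\gamma$. ∎

## 6 Lower bounds

Neither bound in this section assumes IC, IR or valuation privacy.

**Lemma 6.1.** *In either class of networks, suppose that deleting $k$ ties leaves $j$ uninformed. Then an $(\eta,\delta)$-tie-private mechanism allocates to $j$ with probability at most $\delta e^{k\eta}/\eta$.*

*Proof.* The probability is $0$ after the deletions. Restoring the ties one at a time bounds it by $\delta(e^{k\eta}-1)/(e^\eta-1)$. ∎

Consider a buyer who is tied only to $K+1$ of the seller's neighbours and is the only one with positive value. She is $K$-robust. Earning half of $\mathrm{OPT}_K$ therefore requires $K+1\ge\ln(\eta/2\delta)/\eta$. For constant $\eta$ and $\delta\le1/n$, Theorem 4.9 is thus optimal up to a factor $O(\log(n/\delta))$.

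Directed networks are much harder. Deleting one tie can make a buyer's whole list invisible to the mechanism, so protecting that tie forces it to protect the list.

**Theorem 6.2.** *Let $0<\beta\le1$, $m\le n/4$, $\delta\le\beta\eta/(6n)$ and $K\ge1$. Suppose an $(\eta,\delta)$-tie-private mechanism for directed networks has expected welfare at least $\beta m$ on every unit-demand profile with values in $[0,1]$ and $\mathrm{OPT}_K=m$. Then*
$$K\ge\min\Big\{\frac n8,\ \frac{\beta\sqrt m\,\ln(n/2m)}{300\,\eta}\Big\}.$$

*Proof.* Assume $K<n/8$. Put $d=\min(\lfloor1/\eta\rfloor,K)$ and $R=\lceil K/d\rceil$, so that $K\le Rd\le2K$.

*The network.* The seller has $Rd$ neighbours, each pointing to her own *broker*. The brokers form $R$ groups of size $d$. There are $Q=\lceil n/2\rceil$ *targets*, and all remaining buyers are isolated. Given $X\in\{0,1\}^{R\times Q}$, each broker in group $t$ points to target $j$ exactly when $X_{tj}=1$. Targets value every item at $1$, and all other values are $0$. Let $W$ be the set of targets who receive an item, so $|W|\le m$.

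Deleting the $d$ ties into a group makes its row of $X$ invisible. Any change of one row can thus be made by $2d$ changes of ties. The two outcomes are $(2,\delta_1)$-close, where $\delta_1=2de^2\delta\le e^2/(3n)$.

*The distribution.* Let $\Lambda=\frac2\pi\ln(Q/m)$. Independently for each target, let $\omega_j$ be the minimum of $\pi/2$ and an exponential variable of rate $\Lambda$. Draw the entries of column $j$ independently with mean $p_j=\sin^2\omega_j$.

We have $\omega_j=\pi/2$ with probability $m/Q$, and in that case $j$ is $K$-robust. A binomial variable with integer mean $m$ has median $m$. Hence $\mathrm{OPT}_K=m$ with probability at least $\frac12$, and
$$\mathbf E|W|\ge\beta m/2.\tag{4}$$
If $R=1$, deleting $d$ ties leaves every target uninformed. Then $\Pr[W\ne\emptyset]\le de\delta<\beta/2$, contradicting (4). So $R\ge2$, and $d=\lfloor1/\eta\rfloor\ge1/(2\eta)$.

*Welfare forces correlation.* Put $Y_{tj}=(X_{tj}-p_j)/\sqrt{p_j(1-p_j)}$, with $Y_{tj}=0$ if $p_j=1$. Let $T_t=\sum_{j\in W}Y_{tj}$ and $\psi_j(\omega)=\Pr[j\in W\mid\omega_j=\omega]$. Uninformed buyers cannot win, so $\psi_j(0)=0$. Differentiating the law of column $j$ gives
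$$\psi_j'(\omega)=2\,\mathbf E\Big[\mathbf 1_{j\in W}\sum_tY_{tj}\ \Big|\ \omega_j=\omega\Big].$$
We integrate by parts. The boundary term accounts for the atom at $\pi/2$, so
$$\sum_t\mathbf E\,T_t=\frac12\sum_j\int_0^{\pi/2}\psi_j'(\omega)\Lambda e^{-\Lambda\omega}d\omega=\frac\Lambda2\,\mathbf E|W|\ge\frac{\Lambda\beta m}4.\tag{5}$$

*Privacy limits correlation.* Let $W'$ be the output after row $t$ is resampled with the same means. Put $T_t'=\sum_{j\in W'}Y_{tj}$, using the original row. Given the $\omega_j$ and $W'$, the summands are independent, with mean $0$ and variance at most $1$. Hence $\mathbf E|T_t'|\le\sqrt m$.

Now fix the $\omega_j$ and both matrices. Apply $(2,\delta_1)$-closeness to the function $W\mapsto\max(\sum_{j\in W}Y_{tj},0)$, which is bounded by $\sum_j|Y_{tj}|$. Averaging gives
$$\mathbf E\,T_t\le e^2\sqrt m+\delta_1Q\le10\sqrt m.$$
With (5), this yields $R\ge\Lambda\beta\sqrt m/40$. Therefore $K\ge Rd/2\ge\Lambda\beta\sqrt m/(160\eta)$, which implies the claim. ∎

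With $\gamma=\frac14$ and $\epsilon=2\ln(n+1)$, THN meets the welfare hypothesis with $\beta=\frac14$. For constant $\eta$, $\delta=n^{-2}$ and $m\le n^{0.99}$, Theorems 5.4 and 6.2 thus agree up to a factor $O(\sqrt{\log n})$. Taking $m=\lfloor n/4\rfloor$ shows that a directed analogue of Theorem 4.9 would need $K=\Omega(\sqrt n)$.

## 7 Conclusion and future work

Multi-item diffusion auctions can protect neighbourhoods and valuations together while remaining exactly truthful. With mutual ties, polylogarithmic connectivity suffices for every truthful auction. With directed ties, the required connectivity grows as the square root of the number of items.

Our guarantees are asymptotic, and we have not optimised the constants. Three questions remain: (1) Can the bound in Theorem 4.9 be lowered to $O(\log(n/\delta)/\eta)$? (2) Does $K=\widetilde O(\sqrt m/\eta)$ suffice for arbitrary valuations on directed networks? (3) Can THN, which uses exact sums over matchings, be replaced by a polynomial-time mechanism?

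# Appendix

## A Proof of Lemma 4.5

Write $\wedge$ and $\vee$ for pointwise minimum and maximum. We have $\mathrm{cost}(1-x)=\mathrm{cost}(x)$ and
$$\mathrm{cost}(x\wedge x')+\mathrm{cost}(x\vee x')\le\mathrm{cost}(x)+\mathrm{cost}(x').\tag{6}$$
Indeed, each vertex has the same pair of labels on both sides. For an edge $\{a,b\}$, consider the pattern "$a$ has label $1$ and $b$ has label $0$". If one of $x\wedge x'$ and $x\vee x'$ shows this pattern, then so does one of $x$ and $x'$. If both show it, then both $x$ and $x'$ do. Summing over the two orientations of each edge proves (6).

(a) Enlarging $A$ removes feasible cuts, which gives monotonicity. Let $x$ be a minimum $(j,A)$-cut. If $x(i)\le\frac12$, it remains feasible after $i$ is added. Otherwise it is an $(i,A)$-cut.

(b) Let $A\subseteq A'$ and $j\notin A'$. Take a minimum $(j,A)$-cut $x$ and a minimum $(j,A')$-cut $x'$. Then $x\vee x'$ is a $(j,A)$-cut and $x\wedge x'$ is a $(j,A')$-cut. By (6), both are minimum. The case $A=A'$ gives the first claim. If $j\in I_h(A')$, then $(x\wedge x')(h)=1$, so $x(h)=1$. Also $f(j,A)\le f(j,A')<2B$. Hence $j\in I_h(A)$.

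(c) Suppose there are $k$ such buyers. For each, choose a minimum $(j,A\cup R\setminus\{j\})$-cut $x_j$. It costs less than $2B$, so it has at most one label $\frac12$.

Suppose $x_i(j)=x_j(i)=0$ for two of these buyers. Then $x_i\wedge(1-x_j)$ is feasible for $i$, and $x_j\wedge(1-x_i)$ is feasible for $j$. Applying (6) to $x_i$ and $1-x_j$ shows that both are minimum. Both give $h$ the label $0$, a contradiction.

So in every pair, one buyer has label $\frac12$ in the other's cut. This gives $\binom k2\le k$, and hence $k\le3$. ∎

## B Proof of Lemma 5.1

Expanding on the partner of item $a$, and then on the partner of buyer $j$, gives
$$Z(L)=Z(L-a)+\sum_jw_je^{\epsilon v'_{ja}}Z(L-a-j),$$
$$Z(L-a)=Z(L-a-j)\Big(1+\sum_{b\ne a}w_je^{\epsilon v'_{jb}}\rho_{L-a-j}(b)\Big).$$
Therefore $1/\rho_L(a)=1+\sum_jO_j$, where
$$O_j=\frac{e^{\epsilon v'_{ja}}}{1/w_j+\sum_{b\ne a}e^{\epsilon v'_{jb}}\rho_{L-a-j}(b)}.$$
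We use induction on the number of items. With one item, the sum over $b$ is empty. In general, the induction hypothesis shows that every term of the denominator changes by a factor in $[e^{-\alpha},e^\alpha]$. The same then holds for each $O_j$ and for $\rho_L(a)$. Item $a$ goes to $j$ with probability $O_j\rho_L(a)$, and to nobody with probability $\rho_L(a)$. This proves the second claim. ∎
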